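# Asymptotically Optimal Pursuit with Covert Intermittent Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a planar pursuit-evasion game in which a faster Pursuer has a passive sensor of unit range and pays for each exact long-range measurement of the Evader. We fix the speed ratio $\mu\in(0,1)$ and let the initial distance $d$ tend to infinity. Known strategies use a number of measurements proportional to $\log d$. We prove that, if the Evader observes neither the Pursuer nor its measurements, the optimal expected number is
$$(2+o(1))\frac{\log d}{\log\log d},$$
with a leading constant independent of $\mu$. The same holds if the Evader may look at the Pursuer up to $\log d/(\log\log d)^3$ times. We give explicit randomized strategies for both players, and the Pursuer's guaranteed capture time is asymptotically that of continuous sensing. If the Evader instead observes every measurement together with the Pursuer's position, the optimum is $\log d/\log(1/\mu)+O(1)$.

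## I. Introduction

Classical pursuit strategies use the position of the opponent at every instant. When that information is expensive, the first question is how little of it suffices for capture. Maity, Von Moll, Shishika and Dorothy [1] proposed a scenario in which a Pursuer ($P$) has two sources of information about an Evader ($E$):

- a free passive sensor of short range;
- a costly active sensor, which reports the position of $E$ at any range.

They asked for the equilibrium sensing times and headings. They solved one interval between measurements, with $P$ moving in a straight line. In their Nash game, $E$ selects a trajectory in advance and $P$ selects the sensing time, and $P$ loses nothing by announcing its choice.

Several works treat repeated measurements. Yachyauskas [4] considered *direct pursuit*, in which $P$ goes to the last measured position and measures again. Aleem, Nowzari and Pappas [2] gave a self-triggered rule that uses $O(\log d)$ measurements from distance $d$. Maity [3] improved their count to $\lfloor\log d/\log(1/\mu)\rfloor$ using direct pursuit, where $\mu<1$ is the speed ratio. Ref. [3] also analyzes a budgeted game in which $E$ is fully informed and $P$ follows the last measured line of sight, and it leaves open the case where $E$ senses intermittently too. Linear-quadratic versions appear in [5], [6]. To our knowledge, no sublogarithmic guarantee was known, even against an Evader that fixes an arbitrary trajectory in advance.

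We solve the full scenario asymptotically, for fixed $\mu$ and $d\to\infty$, with the number of active measurements as the cost. $P$ may turn, wait, randomize and search with its passive sensor. We treat two information patterns.

1. **Covert sensing.** $E$ does not notice measurements and may look at $P$ at most $\log d/(\log\log d)^3$ times. The optimal expected cost is $(2+o(1))\log d/\log\log d$. This is also a sharp threshold for capture under a fixed sensing budget (Theorem 4).
2. **Observed sensing.** $E$ notices each measurement and learns where $P$ is at that time. The optimal expected cost is $\log d/\log(1/\mu)+O(1)$ (Theorem 3).

Thus secrecy of the sensing time, which has no value in the single interval of [1], changes the order of the cost in the full game.

The underlying fact is that a path of bounded speed is nearly straight at most times and scales. This is classical in harmonic analysis [9], and the same principle drives Drucker's method for making one accurate prediction about an arbitrary sequence [7]. Our covert-sensing lower bound adapts the idea, used by Qiao and Valiant [8], of spreading variance over dyadic scales. The new difficulty in pursuit is feedback: prediction errors delay $P$, so the trajectory influences the times at which it is predicted. We remove this feedback by a change of measure whose cost is quadratic in the errors. This is similar in spirit to the perturbation theory of harmonic measure [10], although we use no result from that theory.

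## II. Problem Formulation

Identify the plane with $\mathbb C$. The trajectories $p$ of $P$ and $x$ of $E$ are Lipschitz, with
$$|\dot p|\le1,\qquad|\dot x|\le\mu,\qquad0<\mu<1 .$$
The initial positions are known to both players and are at distance $d$. As in [1], capture occurs when $E$ enters the passive sensing range, that is, when $|x-p|\le1$.

At time $0$ and after each measurement, $P$ chooses a *leg*, consisting of a duration $\tau\in(0,\infty]$ and a path for that duration. The choice may depend measurably on the history and on fresh private randomness. A finite leg ends with an exact measurement of $x$. The cost $N$ is the number of measurements made strictly before capture, with $N=\infty$ if capture never occurs. $P$ minimizes $\mathbb E N$ and $E$ maximizes it.

$E$ may also randomize privately. Its information is of one of two kinds.

- An **$m$-look Evader** may look at $P$ at most $m$ times, at adaptively chosen instants. A look reveals the past trajectory and sensing times of $P$, and even the leg in progress. Between looks $E$ learns nothing. For $m=0$, $E$ selects its trajectory in advance, as in [1].
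- An **informed Evader** always knows the past trajectory and sensing times of $P$, as in [3].

Logarithms are natural, $z_+=\max\{z,0\}$, and $\log_+z=(\log z)_+$. We write
$$L=\log d,\quad N_*=\frac{2L}{\log L},\quad\delta=\frac{\log\log L}{\log L},$$
$$b=\log\frac1\mu,\quad K=\frac1{1-\mu},\quad B=2K\mu .$$
The positive constants $C,c$ depend only on $\mu$ and may change from line to line. **Throughout, $d$ is sufficiently large in terms of $\mu$.**

## III. Some Basic Estimates

We first record a version of direct pursuit [3], [4] whose duration is known in advance.

**Lemma 1 (closing maneuver).** Suppose $P$ knows the current position of $E$ and is within distance $D$ of it, and let $D'>0$. Then $P$ can reach the same situation with $D'$ in place of $D$, in time exactly $K(D-D')_+$ and with $\lceil b^{-1}\log_+(D/D')\rceil$ measurements.

*Proof:* Let $D_0=D$. While $D_i>D'$, $P$ moves toward the last measured position for time $\tau_i=\min\{D_i,K(D_i-D')\}$, waiting if it arrives early, and then measures. The new distance is at most
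$$D_{i+1}:=D_i-(1-\mu)\tau_i=\max\{\mu D_i,D'\}.$$
The durations $\tau_i=K(D_i-D_{i+1})$ telescope. ∎

The lower bounds use the following form of Wald's identity.

**Lemma 2.** Let $N'$ be a positive random integer with $\mathbb EN'<\infty$, and let $\mathcal H_k$ be $\sigma$-fields with $\{N'\ge k\}\in\mathcal H_k$. Suppose that on $\{N'\ge k\}$ we have $\mathbb E[Z_k\mid\mathcal H_k]\le\beta$, and that $\mathbb E[(Z_k)_+\mid\mathcal H_k]$ is uniformly bounded there. If $\sum_{k\le N'}Z_k\ge z$ almost surely, then $z\le\beta\,\mathbb EN'$.

*Proof:* The sum of the positive parts is integrable. The assumed lower bound makes the sum of the negative parts integrable too. Hence $z\le\sum_k\mathbb E[Z_k1_{\{N'\ge k\}}]\le\beta\,\mathbb EN'$. ∎

We also use the *arc bound*: a uniform point on a circle of radius $R_0$ lies in a given disc of radius $R$ with probability at most $R/R_0$. Indeed, the relevant arc is part of the boundary of a convex subset of the disc, so its length is at most $2\pi R$.

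## IV. Pursuit by Randomly Timed Extrapolation

We now define a pursuit strategy $\pi^*$. Set
$$\lambda=\frac{(\log L)^3}{\sqrt L},\qquad\theta=\frac{1-\mu}{3\log L},\qquad\ell_k=\frac dL\lambda^k .$$
Let $n$ be the first index with $\ell_n\le1$. Then $\lambda\le1/3$ and
$$n\le\frac L{\log(1/\lambda)}+1\le(1+C\delta)N_*\le L.\tag{1}$$
Let $U_0,U_1,\dots$ be independent, with density
$$\varphi(u)=c_\varphi e^{-1/u}(1-u)^2\quad\text{on }(0,1),$$
where $c_\varphi$ normalizes and $\varphi=0$ elsewhere.

### A. Phase I: Approach

$P$ closes from $d$ to $\theta\ell_0$ by Lemma 1. This takes time $t_0\le Kd$ and $O(\log L)$ measurements. Set $a_0=0$.

### B. Phase II: Extrapolation and Correction

There are stages $k=0,\dots,n-1$. Stage $k$ begins at a time $t_k$ when $P$ knows $x(t_k)$, is within $\theta\ell_k$ of it, and holds a velocity estimate $a_k$ with $|a_k|\le\mu$.

1. $P$ draws $U_k$. If $U_k<K\theta$, it *falls back*: it skips the remaining stages and closes from $\theta\ell_k$ to $\theta\ell_n$.
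2. Otherwise $P$ travels to $x(t_k)+\ell_kU_ka_k$, arrives at time $s_k=t_k+\ell_kU_k$, and measures. This is feasible because $\theta+\mu U_k\le U_k$.
3. Let $\ell_ke_k$ be the measured distance. $P$ closes from $\ell_ke_k$ to $\theta\ell_{k+1}$. Its next estimate is the mean velocity of $E$ on $[t_k,s_k]$.

Until capture or fallback, the play obeys
$$\begin{aligned}
a_{k+1}&=\frac{x(t_k+\ell_kU_k)-x(t_k)}{\ell_kU_k},\qquad e_k=U_k|a_{k+1}-a_k|,\\
t_{k+1}&=t_k+\ell_k\big(U_k+K(e_k-\theta\lambda)_+\big).
\end{aligned}\tag{2}$$
In particular,
$$e_k\le2,\qquad U_k\le\frac{t_{k+1}-t_k}{\ell_k}\le(1+B)U_k.\tag{3}$$
The number of measurements in stage $k$ is at most
$$1+\Big\lceil\frac1b\log_+\frac{e_k}{\theta\lambda}\Big\rceil\le1+\frac{Ce_k^2}{(\theta\lambda)^2}\le1+\frac{CL}{(\log L)^4}\,e_k^2.\tag{4}$$

### C. The Total Prediction Error

The main estimate is that the sum of all the $e_k^2$ is of order one, although the number of stages grows with $d$.

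**Proposition 1.** Fix a $\mu$-Lipschitz path $x$, an index $0\le j<n$, a time $t_j\ge0$, and $a_j$ with $|a_j|\le\mu$. Run (2) from these values, ignoring capture and fallback. Then $S=\sum_{k=j}^{n-1}e_k^2$ satisfies
$$\mathbb P(S>z)\le Ce^{-cz}\qquad(z\ge0).$$

The next lemma shows that the delay term in (2) can be undone at a quadratic cost in relative entropy.

**Lemma 3.** Let $\Psi:[0,1]\to\mathbb R$ be Lipschitz, with $\Psi(0)=0$, $\Psi(u)\ge u$, and $|\Psi'-1|\le B$ almost everywhere. There is a probability density $r$ on $(0,1)$ such that $\Psi(U)$ has density $\varphi$ when $U$ has density $r$, and
$$r(u)\le Cu^2,\qquad\int_0^1r\log\frac r\varphi\le C\int_0^1(\Psi'-1)^2 .$$

*Proof:* See Appendix A. ∎

*Proof of Proposition 1:* Extend $x$ as a constant to negative times.

*Step 1: Smoothing.* Put $\eta=\lambda^6$. Then $K\eta/\lambda\le1$, and $n^2\eta/\lambda\le C$ by (1). Define
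$$w_k(t)=\frac{x(t+\eta\ell_k)-x(t)}{\eta\ell_k},\qquad f_k(u)=w_k(t_k+\ell_ku).$$
The function $w_k$ is the derivative of a moving average of $x$ that stays within $\eta\ell_k/2$ of $x$. Therefore
$$\Big|\frac{x(t_k+\ell_ku)-x(t_k)}{\ell_k}-\int_0^uf_k\Big|\le\eta.\tag{5}$$
Let
$$\Gamma_k=\int_0^1|f_k-a_k|^2,\qquad\Psi_k(u)=u+K\Big(\Big|\int_0^u(f_k-a_k)\Big|-\theta\lambda\Big)_+ .$$
Both are determined before $U_k$ is drawn. Since $|\Psi_k'-1|\le K|f_k-a_k|\le B$, Lemma 3 applies to $\Psi_k$. By (2) and (5),
$$e_k\le\sqrt{\Gamma_k}+\eta,\qquad t_{k+1}=t_k+\ell_k\Psi_k(U_k)+\ell_{k+1}\rho_{k+1},\tag{6}$$
where $|\rho_{k+1}|\le K\eta/\lambda$ and $\rho_{k+1}$ is determined by $U_j,\dots,U_k$. Set $\rho_j=0$.

*Step 2: Change of measure.* Define an auxiliary law $\mathbb Q$ for $(U_j,\dots,U_{n-1})$ as follows: given the past, $U_k$ has the density that Lemma 3 assigns to $\Psi_k$. This law depends on $x$ and is used only in the analysis. The chain rule for relative entropy gives
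$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C\,\mathbb E_{\mathbb Q}\sum_k\Gamma_k.\tag{7}$$

Under $\mathbb Q$, the variable $V_k=\Psi_k(U_k)$ has conditional density $\varphi$. Put
$$W_k=V_k+\rho_k,\qquad y=t_j+\sum_{k=j}^{n-1}\ell_kW_k .$$
By (6), $y-t_k=\ell_kV_k+\sum_{i>k}\ell_iW_i$. Since $|W_i|\le2$ and $\lambda\le1/3$,
$$|y-t_k|\le2\ell_k\qquad(j\le k<n).\tag{8}$$

Given the past, the density of $W_k$ is a translate of $\varphi$ by at most $K\eta/\lambda$. As $\varphi$ is Lipschitz with compact support, this is within $C\eta/\lambda$ of $\varphi$ in total variation. Coupling one coordinate at a time, $(W_k)$ is within $Cn\eta/\lambda$ of an independent sequence with density $\varphi$.

For that independent sequence, $y$ lies in $J=[t_j,t_j+2\ell_j]$ and has density at most $C/\ell_j$. Hence every measurable function $G$ with $0\le G\le Cn$ satisfies
$$\mathbb E_{\mathbb Q}G(y)\le\frac C{\ell_j}\int_JG+C.\tag{9}$$

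*Step 3: A square function.* Apply (9) to $G=\sum_{k=j}^{n-1}G_k$, where
$$G_k(t)=\int_{-3}^3|w_k(t+\ell_kz)-w_k(t)|^2dz+|w_{k+1}(t)-w_k(t)|^2 .$$
On $J$, the function $G$ depends only on $\dot x$ restricted to $[t_j-3\ell_j,t_j+6\ell_j]$. To bound $\int_JG$, we may thus set $\dot x=0$ elsewhere, so that $\|\dot x\|_2^2\le9\ell_j$.

Let $F(s)=(e^{\mathrm is}-1)/(\mathrm is)$. Then $|F(s)|\le\min\{1,2/|s|\}$ and $|F(s)-1|\le|s|$. The two differences in $G_k$ are obtained from $\dot x$ by the Fourier multipliers
$$(e^{\mathrm i\ell_kz\omega}-1)F(\ell_{k+6}\omega),\qquad F(\ell_{k+7}\omega)-F(\ell_{k+6}\omega).$$
For $|z|\le3$, both are bounded in modulus by
$$C\min\{\ell_k|\omega|,\ 1,\ (\ell_{k+7}|\omega|)^{-1}\}.$$
The squares of these bounds sum over $k$ to at most $C$, because the sum has two geometric tails and at most eight other terms. Plancherel's theorem gives $\int_JG\le C\ell_j$, and so
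$$\mathbb E_{\mathbb Q}G(y)\le C.\tag{10}$$

*Step 4: The errors under $\mathbb Q$.* Let $\bar f_k=\int_0^1f_k$ and $\Lambda_k=\int_0^1|f_k-\bar f_k|^2$. By (8),
$$\Lambda_k+|\bar f_k-w_k(y)|^2=\int_0^1|f_k-w_k(y)|^2\le G_k(y).$$
It follows that, for $k<n-1$,
$$|\bar f_{k+1}-\bar f_k|^2\le C\big(G_k(y)+G_{k+1}(y)\big).$$
By (5), $|a_{k+1}-\bar f_k|\le(\sqrt{\Lambda_k}+\eta)/U_k$. The conditional $\mathbb Q$-density of $U_k$ is at most $Cu^2$, and $\Lambda_k$ is determined by the past. Hence
$$\mathbb E_{\mathbb Q}|a_{k+1}-\bar f_k|^2\le C(\mathbb E_{\mathbb Q}\Lambda_k+\eta^2).$$
Finally, $\Gamma_j\le4$ and $\Gamma_{k+1}=\Lambda_{k+1}+|\bar f_{k+1}-a_{k+1}|^2$. Summing and using (10) gives $\mathbb E_{\mathbb Q}\sum_k\Gamma_k\le C$. By (6) and (7), there is $C_1=C_1(\mu)$ with
$$\mathbb E_{\mathbb Q}S\le C_1,\qquad\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C_1 .$$

*Step 5: Return to $\mathbb P$.* The event $\mathcal A=\{S\le2C_1\}$ has $\mathbb Q(\mathcal A)\ge1/2$. The data-processing inequality gives
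$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2 .$$
Thus $\mathbb P(S\le2C_1)\ge c$, uniformly in $x$, $j$, $t_j$ and $a_j$.

Apply this conditionally, just after the first stage at which the partial sum of the $e_k^2$ exceeds $z$. That partial sum is at most $z+4$, so
$$\mathbb P(S>z+4+2C_1)\le(1-c)\,\mathbb P(S>z).$$
Iteration proves the proposition. ∎

### D. Full Pursuit Solution

**Theorem 1.** The strategy $\pi^*$ has the following properties.

(a) For every Evader trajectory and every outcome of the random draws, capture occurs by time $(1+C/L)\,d/(1-\mu)$, and $N\le(1+C\delta)L/b$.

(b) Against every $m$-look Evader,
$$\mathbb E(N-n)_+\le C\Big(\frac L{(\log L)^3}+m\log L\Big).$$
In particular, $\mathbb EN\le(1+C\delta)N_*+Cm\log L$.

*Proof:* (a) The final distance is at most $\theta\ell_n\le1$. By (3) and Lemma 1, Phase II lasts at most $C\ell_0=Cd/L$, including any fallback. Each stage uses at most
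$$2+b^{-1}\log\frac2{\theta\lambda}\le C\log L\tag{11}$$
measurements. A fallback uses no more than the left side of (11) summed over the stages it replaces. Multiplying that left side by $n$, using (1), and adding Phase I gives the claim.

(b) By (a), we may assume $m\le L$. The probability of a fallback is at most $n\,\mathbb P(U_0<1/(3\log L))\le CL^{-2}$. By (a), fallbacks contribute $O(1/L)$ to the expectation.

Condition on the private randomness of $E$, which makes Phase I deterministic. Call a look *effective* if it occurs in Phase II before capture or fallback. Let $\kappa_i$ be the stage containing the $i$-th effective look, with $\kappa_0=-1$. The event $\{\kappa_i=k\}$ is determined by $U_0,\dots,U_k$.

After that look, $E$ is committed to a path until its next look time $T\le\infty$. Both are determined by $U_0,\dots,U_{\kappa_i}$. For $i=0$, take the path up to the first look at or after $t_0$. Extend the path as a constant after $T$, and run (2) on it with the same draws $U_k$. This *virtual run* agrees with the actual play until $T$, capture or fallback.

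Let $S_i$ be its sum of $e_k^2$ over $\kappa_i<k<n$, with $S_i=0$ if there is no $i$-th effective look. Proposition 1 applies conditionally to each $S_i$, and a union bound gives
$$\mathbb E\max_{0\le i\le m}S_i\le C\log(m+2)\le C\log L.\tag{12}$$

We next show that few stages pass between effective looks. Suppose the look at $T$ is effective and $\kappa_{i+1}\ge\kappa_i+1+h$. By (3), the virtual run then satisfies
$$T-2(1+B)\ell_k\le t_k\le T\qquad(\kappa_i<k\le\kappa_i+1+h).$$
Given the past at stage $k>\kappa_i$, put $z=(T-t_k)/\ell_k$. By (3) again, the condition at index $k+1$ forces
$$\frac z{1+B}-2\lambda\le U_k\le z .$$
If $z\le1/2$, this interval misses $(1/2,1)$. If $z>1/2$, it misses $(0,1/(4+4B))$, since $d$ is large. Its probability is therefore at most some $q=q(\mu)<1$, and the supposed event has probability at most $q^h$.

Summing over $h$ and $i$, the expected number of stages up to and including that of the last effective look is at most $m/(1-q)$. Bound the cost of those stages by (11), and the cost of the later stages by (4) and (12). Adding the $O(\log L)$ measurements of Phase I proves (b). ∎

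## V. Evasion Without Information

We now construct a random trajectory $x^*$ that is slightly unpredictable at every scale. For $j\ge0$, let
$$\sigma_j=\frac1{\sqrt{j+3}\,\log(j+3)} .$$
To each dyadic interval $I=[a2^j,(a+1)2^j)$ of *level* $j$, with $a\ge0$ an integer, attach an independent variable $\xi_I$ uniform on $[-\sigma_j,\sigma_j]$. Define
$$\psi(t)=\sum_{I\ni t}\xi_I,\qquad\dot x^*(t)=\mu e^{\mathrm i\psi(t)} .$$
The series converges almost surely, because its total variance is
$$\tfrac13\sum_j\sigma_j^2\le\frac1{3\log2}<\frac12.\tag{13}$$
This Evader has constant speed and uses no information about $P$, not even $d$.

For an integer $i\ge0$, let $\mathcal G_i$ be generated by the $\xi_I$ whose intervals start before time $i$. It determines $x^*$ on $[0,i]$.

**Lemma 4.** Let $M\ge1$ be an integer, $h\ge2M$, $s\ge i+h$, and $\sigma=\sigma_{\lfloor\log_2h\rfloor}$. For all $z\in\mathbb C$ and $R>0$,
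$$\mathbb P\big(|x^*(s)-z|\le R\mid\mathcal G_i\big)\le Ce^{-M/2}+C\min\Big\{\frac{MR}{\sigma h},\ \frac{M^2R^2}{\sigma^5h^2}\Big\}.$$
The parameters may be $\mathcal G_i$-measurable.

*Proof:* See Appendix B. ∎

The first term of the minimum limits the accuracy of extrapolation. The second limits passive search, however long it lasts.

**Theorem 2.** Against $x^*$, every pursuit strategy has $\mathbb EN\ge(1-C\delta)N_*$. Moreover, for $0<\varepsilon<1$ and $d$ large in terms of $\mu$ and $\varepsilon$,
$$\mathbb P\big(N\le(1-\varepsilon)N_*\big)\le\frac C{\varepsilon\log L}.$$

*Proof:* Condition on the private randomness of $P$. Consider a leg that starts at time $t$ and distance $D$, and let $X=\log\min\{D,d\}$. Let $X'$ be the same quantity at the end of the leg. We set $X'=0$ if capture occurs during the leg, and $X'=X$ if the leg is infinite and without capture. Put $\Delta=(X-X')_+\le L$.

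Assume $X\ge\sqrt L$. The event $\{\lceil t\rceil=i\}$ belongs to $\mathcal G_i$, and on it the chosen leg is $\mathcal G_i$-measurable. We work on this event, conditionally on $\mathcal G_i$. Let $h_0=e^X/4-1$. Up to time $i+h_0$ the distance stays at least $e^X/2$.

Extend the planned path of $P$ by resting after the leg. Capture during the leg implies $|x^*(i+h)-p(i+h)|\le3$ for some integer $h\ge h_0$. Lemma 4 with $M=\lceil6\log h\rceil$ bounds the probability of each such event by
$$Ch^{-3}+C(\log h)^7h^{-2}\le Ch^{-3/2}.$$
The leg therefore produces capture with probability at most $Ch_0^{-1/2}\le CL^{-2}$.

Without capture, $\Delta>u\ge1$ requires the leg to end after time $i+h_0$ at distance less than $e^{X-u}$. Apply Lemma 4 with $h=h_0$ and $M=\lceil4\log L\rceil$. Here $\sigma\ge c/(\sqrt L\log L)$, since $h_0\le d$. Including the possibility of capture, we obtain
$$\mathbb P(\Delta>u\mid\mathcal G_i)\le CL^{-2}+C\sqrt L(\log L)^2e^{-u}.$$
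Set $A=\frac12\log L+2\log\log L$. Integrating over $A\le u\le L$ gives
$$\mathbb E[(\Delta-A)_+\mid\mathcal G_i]\le C.\tag{14}$$

Let $N'$ count the legs up to and including the first with $X'<\sqrt L$. If $N<\infty$, then $N'\le N+1$ and $\sum_{k\le N'}\Delta_k\ge L-\sqrt L$. Either $\mathbb EN=\infty$, or Lemma 2 yields
$$L-\sqrt L\le(A+C)(\mathbb EN+1).$$
This proves the first claim.

Let $n_0=\lfloor(1-\varepsilon)N_*\rfloor+1$. If $N<n_0$, then for large $d$
$$\sum_{k\le\min\{N',n_0\}}(\Delta_k-A)_+\ge L-\sqrt L-n_0A\ge\varepsilon L/2 .$$
By (14), the left side has expectation at most $Cn_0$. Markov's inequality proves the second claim. ∎

## VI. Evasion When the Sensing Times Are Observed

In [1], a Pursuer heading straight at an Evader at distance $D>1/\mu$ is held to the final distance $\mu D$ by the heading $\cos^{-1}\mu$. A Pursuer that can turn could exploit this fixed heading. We replace it with a random heading drawn from the Poisson kernel
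$$\Pi_\nu(\psi)=\frac{1-\nu^2}{2\pi|1-\nu e^{\mathrm i\psi}|^2},\qquad0<\nu<1,$$
under which the mean of $\cos\psi$ is $\nu$.

**Lemma 5.** If $D,\tau>0$ and $|z|\le\tau$, then
$$\int_0^{2\pi}\log|D+\nu\tau e^{\mathrm i\psi}-z|\,\Pi_\nu(\psi)\,d\psi\ge\log\max\{\nu D,\ \nu(1-\nu)\tau\}.$$

*Proof:* Put $w=(z-D)/(\nu\tau)$. The functions $\log|\zeta-w|$ and $\log|1-\bar w\zeta|$ are subharmonic in $\zeta$ and agree on the unit circle. Hence the integral is at least
$$\log\big(\nu\tau\max\{|\nu-w|,|1-\nu w|\}\big).$$
Now $\tau|1-\nu w|=|\tau-z+D|\ge D$. Considering $|w|\ge1$ and $|w|\le1$ separately shows that the maximum is also at least $1-\nu$. ∎

At time $0$ and at each measurement, $E$ takes coordinates with $P$ at $0$ and itself at $D>0$. It draws a speed $\nu$ uniformly from $[(1-D^{-1/2})\mu,\mu]$ and then a heading from $\Pi_\nu$. It keeps this velocity until the next measurement. The spread in speed protects it against a spiral search with the passive sensor.

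**Theorem 3.** Against this informed Evader, every pursuit strategy has $\mathbb EN\ge L/b-C$. Direct pursuit has $N\le L/b$ against every Evader.

*Proof:* The upper bound is [3, Prop. 1]. It also follows from Lemma 1 with $D'=1$, since the last measurement is not needed. The lower bound is proved in Appendix C. ∎

**Remark 1.** Randomization is necessary in Theorem 1(b). Given a deterministic pursuit strategy, some realization of the Evader in Theorem 3 forces $N\ge L/b-C$. A $0$-look Evader can select that trajectory in advance.

## VII. Asymptotic Nash Equilibrium

We now combine the two sides of the covert game.

**Theorem 4.** Fix $\mu\in(0,1)$, and consider the game against $m$-look Evaders with $0\le m\le L/(\log L)^3$. The following hold as $d\to\infty$.

(a) The upper value $\inf_P\sup_E\mathbb EN$ and the lower value $\sup_E\inf_P\mathbb EN$ are both
$$\frac{2\log d}{\log\log d}\Big(1+O\Big(\frac{\log\log\log d}{\log\log d}\Big)\Big).$$
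Neither player gains more than a fraction $O(\delta)$ of this amount by deviating unilaterally from $(\pi^*,x^*)$.

(b) Fix $0<\varepsilon<1$. With a budget of $(1+\varepsilon)N_*$ measurements, $P$ can guarantee capture probability $1-o(1)$. With a budget of $(1-\varepsilon)N_*$, $E$ can hold the capture probability to $o(1)$ over the infinite horizon.

*Proof:* For these $m$, Theorem 1(b) gives $\mathbb E(N-n)_+\le CL/(\log L)^2$. By (1), $\pi^*$ therefore guarantees $\mathbb EN\le(1+C\delta)N_*$. The trajectory $x^*$ uses no looks and guarantees $\mathbb EN\ge(1-C\delta)N_*$ by Theorem 2. This proves (a). The first part of (b) is Markov's inequality for $(N-n)_+$, and the second is Theorem 2. ∎

**Remark 2.** The saving costs asymptotically no time. The guaranteed capture time of $\pi^*$ is within a factor $1+O(1/L)$ of the continuous-sensing value $(d-1)/(1-\mu)$. Also, $P$ need not know whether it is being watched. By Theorems 1(a) and 3, the same strategy is optimal to leading order against informed Evaders.

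**Remark 3.** Revealing the sensing times alone already destroys the saving. Suppose $E$ notices each measurement but never locates $P$. At time $0$ and at each measurement, let it draw a uniform heading and a speed uniform on $[\mu/2,\mu]$. Estimates (15) and (16) of Appendix C still hold, with the same proofs. The expected positive decrease of the log-distance per leg is then bounded, counting the log-distance as $0$ after capture. Lemma 2 gives $\mathbb EN\ge cL-1$.

## VIII. Conclusion

We determined the asymptotic number of active measurements needed in the scenario of [1] under two information patterns. With covert sensing and at most $\log d/(\log\log d)^3$ looks by the Evader, the optimum is $(2+o(1))\log d/\log\log d$ for every fixed speed ratio $\mu\in(0,1)$. With observed sensing, direct pursuit is optimal up to an additive constant, even among randomized strategies with arbitrary paths.

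The results assume exact measurements and are asymptotic. The constants were not optimized, and we claim no advantage over direct pursuit at moderate distances. The value for an Evader with more looks than Theorem 4 allows, and the effect of measurement noise, remain open.

## Appendix

### A. Proof of Lemma 3

Let $H(u)=\max_{[0,u]}\Psi$. Then $H$ is Lipschitz, with $0\le H'\le1+B$ and $u\le H(u)\le(1+B)u$.

Almost everywhere on $\{H=\Psi\}$ we have $H'=\Psi'$. On each component $I$ of $\{H>\Psi\}$ we have $H'=0$ and $\int_I\Psi'\le0$, so $\int_I(\Psi'-1)^2\ge|I|$. Consequently,
$$\gamma:=\int_0^1(H'-1)^2\le\int_0^1(\Psi'-1)^2,\qquad|H(u)-u|\le\sqrt\gamma .$$

Define $r=\varphi(H)H'$. Since $H(0)=0$ and $H(1)\ge1$, this is a probability density, and $H(U)$ has density $\varphi$ when $U$ has density $r$. As $r$ vanishes on $\{H>\Psi\}$, we have $\Psi(U)=H(U)$ almost surely.

The function $\sqrt\varphi$ is Lipschitz on $\mathbb R$. At almost every $s\ge0$, both it and its derivative are bounded in modulus by $Cs$. Hence $r(u)\le Cu^2$ and
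$$\big|\sqrt{r(u)}-\sqrt{\varphi(u)}\big|\le Cu\big(\sqrt\gamma+|H'(u)-1|\big).$$
Since $H(u)\ge u$, we also have $r(u)/\varphi(u)\le(1+B)e^{1/u}$.

For $s\ge0$,
$$s\log s-s+1\le C(\sqrt s-1)^2(1+\log_+s),$$
because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Taking $s=r/\varphi$ gives
$$\int_0^1r\log\frac r\varphi=\int_0^1\Big(r\log\frac r\varphi-r+\varphi\Big)\le C\int_0^1\frac{(\sqrt r-\sqrt\varphi)^2}u\,du\le C\gamma .\qquad∎$$

### B. Proof of Lemma 4

Fix the variables generating $\mathcal G_i$, and hence the parameters. Choose $j\ge0$ with $h/(4M)<2^j\le h/(2M)$, so that $\sigma_j\ge\sigma$. Select $M$ intervals of level $j$ inside $[i,i+h]$. For each of them, put
$$Y_I=\mu\int_I\exp\Big(\mathrm i\sum_{I'\subsetneq I,\ I'\ni t}\xi_{I'}\Big)dt .$$
The $Y_I$ are independent of each other, of $\mathcal G_i$, and of all variables of level at least $j$.

By (13) and $\cos z\ge1-z^2/2$, we have $\mathbb E\operatorname{Re}Y_I\ge\frac34\mu2^j$. Since $|Y_I|\le\mu2^j$, it follows that $|Y_I|\ge R_0:=\mu2^{j-1}$ with probability at least $1/2$. Except on an event of probability at most $5M^42^{-M}\le Ce^{-M/2}$, at least five of the selected intervals have this property.

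Condition on all variables other than the $M$ selected $\xi_I$. Then
$$x^*(s)=z'+\sum_Ie^{\mathrm i\alpha_I}Y_Ie^{\mathrm i\xi_I},$$
where $z'$, the real numbers $\alpha_I$, and the $Y_I$ are fixed. The law of each $e^{\mathrm i\xi_I}$ is at most $\pi/\sigma$ times the uniform law on the unit circle.

Keep one term with $|Y_I|\ge R_0$ random and fix the others. The arc bound shows that the probability in question is at most $\pi R/(\sigma R_0)$.

Alternatively, keep five such terms random. A uniform point on a centered circle of radius $R_1$ has characteristic function $J_0(R_1|\omega|)$, and the Bessel function satisfies $|J_0(v)|\le\min\{1,v^{-1/2}\}$ for $v>0$. By Fourier inversion, a sum of five independent such points with radii at least $R_0$ has density at most
$$C\int_{\mathbb R^2}\min\{1,(R_0|\omega|)^{-5/2}\}\,d\omega\le CR_0^{-2}.$$
The probability is therefore also at most $C\sigma^{-5}R^2/R_0^2$. Since $R_0\ge\mu h/(8M)$, the lemma follows. ∎

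### C. Proof of the Lower Bound in Theorem 3

Assume $\mathbb EN<\infty$. Condition on the history and on a chosen leg of duration $\tau$, starting at distance $D\ge4$. Measure time from the start of the leg. Let $X=\log D$. For finite $\tau$, let $X'$ be the log-distance at time $\tau$, computed as if capture were ignored.

Continue the straight motion of $E$ indefinitely, and let $P$ rest after the leg. In polar coordinates one sees that the position of $E$ at time $s$ has planar density at most $C\sqrt D/s^2$. Capture requires a distance of at most $3$ at some integer time $s\ge D/4$. Hence
$$\mathbb P(\text{capture during the leg})\le CD^{-1/2}.\tag{15}$$
If $\tau<D/4$, then $X'\ge X-\log2$. Otherwise, given $\nu$, the Evader lies on a circle of radius at least $\mu D/8$ and has a bounded heading density. The arc bound gives $\mathbb P(X-X'>u)\le Ce^{-u}$. In both cases,
$$\mathbb E(X-X')_+\le C.\tag{16}$$

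For a large constant $X_0=X_0(\mu)$, define $g(X)=0$ for $X\le X_0$, and
$$g(X)=X-X_0+4\big(e^{-(X-X_0)/4}-1\big)\qquad(X\ge X_0).$$
This function is convex, nondecreasing and $1$-Lipschitz, and it satisfies $X-X_0-4\le g(X)\le(X-X_0)_+$. To every leg, attach
$$Z=g(X)-g(X')1_{\{\text{no capture}\}}.$$
These variables sum to $g(L)$ over the $N+1$ legs.

If $X\le X_0+b$, then $Z\le b$. Suppose $X>X_0+b$. By (15), an infinite leg would fail to capture with positive probability, so such legs are almost surely not chosen. By (15) and (16), $\mathbb EZ_+\le C$. We show that $\mathbb EZ\le b$, with constants below that do not depend on $X_0$.

*Case $\tau\le D^2$.* Lemma 5 gives $\mathbb EX'\ge X-b-2D^{-1/2}$. Also $g(X')\le\log(D+2\tau)\le3X$. By Jensen's inequality and (15),
$$\begin{aligned}\mathbb E\big[g(X')1_{\{\text{no capture}\}}\big]&\ge g(X-b)-CXe^{-X/2}\\&\ge g(X)-b+be^{-X/4}-CXe^{-X/2}.\end{aligned}$$
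This is at least $g(X)-b$ when $X_0$ is large.

*Case $\tau>D^2$.* Lemma 5 gives $\mathbb EX'\ge\log\tau-C$, and $g(X')\le\log(3\tau)$. Since $\log\tau>2X$, for large $X_0$ we obtain
$$\begin{aligned}\mathbb E\big[g(X')1_{\{\text{no capture}\}}\big]&\ge\log\tau-X_0-C-CD^{-1/2}\log(3\tau)\\&\ge X-X_0\ge g(X).\end{aligned}$$

Lemma 2 now gives $b(\mathbb EN+1)\ge g(L)\ge L-X_0-4$, which is the required bound. ∎
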